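# Causal Identification from Repeated Uncalibrated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markovian causal models can be identified from noisy or disturbing observations when the instruments are exactly known and marginally informationally complete. We allow both arbitrary latent confounding and unknown instruments. In exchange, each variable is observed a few times in a row with the same memoryless instrument. Models are finite-valued and strictly positive, and the numbers of values are given. For almost every model and choice of instruments, one outcome distribution then determines the model up to a linear change of coordinates at each variable. It suffices to use an $m$-outcome instrument $2\lceil\log_m d\rceil+1$ times on a $d$-valued variable. Our main result is a necessary and sufficient graphical criterion for a causal effect to survive this ambiguity, valid for almost every model and choice of instruments when all variables have $d$ values. For $d\geq3$, the values of an uncalibrated variable are identified up to relabelling exactly when it has two children that share no latent parent. For $d=2$ there is one exceptional configuration, which we determine. For $d\geq3$, the same data generically determine the mixed graph, as the smallest one that explains them.

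**Keywords:** causal identification; instruments; combs; latent confounding; acyclic directed mixed graphs; gauge freedom

## 1. Introduction

The standard theory of causal identification assumes that a variable can be read without error and without being changed. Latent confounding is then the obstacle, and complete algorithms decide when it can be overcome [1–3]. Friend, Kissinger, Spekkens and Wolfe [4] replaced perfect observation by general *instruments*, which may misreport and disturb a variable. They proved that Markovian models are identifiable from any known, marginally informationally complete instruments, and asked which ways of probing permit identification more generally. Two assumptions limit their theorem: there are no latent confounders, and every error and disturbance probability of every instrument is known. The second is hard to meet when the instrument is one's only access to the variable.

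We remove both assumptions by using the fact that instruments compose. Suppose that the same memoryless instrument is applied to a variable several times before the variable is passed on. The disturbance caused by one use is a randomization, which the next use partly records. The statistics of consecutive uses also carry information about the instrument itself. For almost every strictly positive, finite-valued model and almost every instrument, a few uses determine both, up to one invertible matrix per variable, called a *gauge* (Theorem 1 and Proposition 3). This holds whatever the confounding.

The remaining obstacle is that a gauge mixes the values of a variable, and so changes the meaning of setting that variable to a value. Our main result, Theorem 2, says exactly when the graph removes this ambiguity, for generic models and instruments and a common number $d$ of values. What matters is whether the variable has a *fork*, a pair of children with no common latent parent. Binary variables admit one exception. Under the same assumptions and for $d\geq3$, Theorem 3 recovers all directed and bidirected edges. For instruments consisting of a readout and an independent disturbance, explicit rank and positivity conditions replace genericity, and no graphical condition is needed (Corollary 1).

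We use the comb formalism of [4]. Related results for known classical and quantum instruments are in [5,6], and Ansanelli, Wolfe and Spekkens [7] determine what perfect observations combined with perfect interventions reveal about a latent structure. The calibration step in Theorem 1 is the realization argument for hidden Markov processes [8,9], and the logarithmic number of uses rests on a theorem of Klep and Špenko [10,11]. Gauge freedom is familiar from gate set tomography [12] and its extension to combs [13], where a gauge is selected by comparison with intended instruments. Here it is determined by the causal graph. For an isolated fork, our argument is a version of the principle that three conditionally independent views identify a hidden variable [14–16]. The main work concerns forks with several common parents, whose gauges can compensate for one another.

## 2. Causal Models, Combs, and Repeated Observation

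### 2.1. Combs in $\mathbf{Mat}[\mathbb R_+]$

States are column vectors and effects are row vectors. The standard basis states are $e_x$, and the discarding effect is the all-ones row $\mathbf 1$.

A *causal graph* $G$ is a directed acyclic graph on a finite set $V$ of *loci*, together with finitely many parentless latent variables, each pointing to some loci. Distinct loci with a common latent parent are *siblings*, written $a\leftrightarrow b$. The directed edges between loci and the sibling pairs form the *mixed graph* of $G$.

We write $\mathrm{pa}(v)$ for the parents of $v$ in $V$, and $\mathrm{pa}(A)=\bigcup_{v\in A}\mathrm{pa}(v)$. This set may meet $A$. A nonempty set of loci is *connected* if the sibling relation connects it. Two sets are *separated* if they are disjoint and no member of one is a sibling of a member of the other.

Locus $v$ has values $0,\dots,d_v-1$, with $d_v\geq2$. A value $x_v$ arrives at it and a value $z_v$ leaves it. A *model* on $G$ gives the latent variables $\lambda$ independent distributions on arbitrary finite sets, and gives each locus a stochastic mechanism $P_v$. Its *comb* is the square matrix

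$$C(x,z)=\sum_\lambda P(\lambda)\prod_{v\in V}P_v(x_v\mid z_{\mathrm{pa}(v)},\lambda),\tag{1}$$

where $P_v$ involves only the latent variables that point to $v$. The model is *strictly positive* if all entries of all mechanisms are positive.

Let $C_A(x_A,z)$ be the sum of $C(x,z)$ over $x_{V\setminus A}$. Equation (1) implies:

- **(M1)** $C_\emptyset=1$, and $C_A$ depends on $z$ only through $z_{\mathrm{pa}(A)}$.
- **(M2)** If $A$ and $B$ are separated, then $C_{A\cup B}(x_{A\cup B},z)=C_A(x_A,z)\,C_B(x_B,z)$.

Let $\mathcal N_G$ be the set of all real matrices satisfying (M1) and (M2).

### 2.2. Probes and Their Data

**Definition 1.** A *probe* at $v$ is an instrument $\phi_v=(\phi_{v,o})_o$ with $m_v\geq2$ outcomes. That is, it is a family of nonnegative $d_v\times d_v$ matrices whose sum $T_v$ satisfies $\mathbf 1T_v=\mathbf 1$. One application is a *look*. For a word $w=o_1\cdots o_n$ of outcomes, put $\phi_{v,w}=\phi_{v,o_n}\cdots\phi_{v,o_1}$.

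Unless stated otherwise, locus $v$ receives $2\ell_v+1$ looks on every trial, for a fixed $\ell_v\geq1$. This is a single local intervention regime in the sense of [4]. The *data* are its outcome probabilities

$$\Pr\big((w_v)_{v\in V}\big)=\operatorname{tr}\Big(C\,\bigotimes_v\phi_{v,w_v}\Big).\tag{2}$$

This formula assumes that a probe has no memory, that nothing else acts on the variable between looks, and that children respond only to the final value.

**Definition 2.** A *setup* on $G$ consists of the comb of a strictly positive model on $G$ and a probe at each locus. A *rival* of a setup is any setup with the same loci, outcome sets and data, and with at most as many values at each locus. Its graph may be different.

### 2.3. Coordinates for Causal Models

For connected $A$, let $\theta_A$ be the table of numbers $C_A(x_A,z_{\mathrm{pa}(A)})$ in which no entry of $x_A$ is $0$. These are the parameters of Drton and Richardson [17], with $z$ as a covariate. The perturbation in the next proof adapts an idea of Evans [18].

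**Proposition 1.** *The tables $\theta_A$ parametrize $\mathcal N_G$ bijectively and polynomially by a real affine space. In these coordinates, the combs of strictly positive models form a nonempty open set.*

**Proof.** The functions $\prod_{v\in A}[x_v=i_v]$, with $A\subseteq V$ and all $i_v\neq0$, are a basis for the functions of $x$. A matrix $C$ is therefore freely specified by its pairings with these functions. Condition (M2) forces the pairing for $A$ to be the product of the pairings for its connected components. Conversely, this rule applied to arbitrary tables $\theta_A$ gives (M1) and (M2) on basis functions, and hence in general by linearity.

Uniform mechanisms give a strictly positive model. Now fix any strictly positive model. For each coordinate $j=(A,x^0_A,z^0_{\mathrm{pa}(A)})$, choose a rooted spanning tree of $A$ made of sibling pairs. Give each tree edge $e$ a new independent uniform sign $\xi_{j,e}$, stored in a latent parent of both its ends. For each $j$ and each $v\in A$, add to $P_v$ the term

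$$c_{j,v}\,\zeta_{j,v}\prod_{e\ni v}\xi_{j,e},\qquad \zeta_{j,v}=\big([x_v=x_v^0]-[x_v=0]\big)\,[z_{\mathrm{pa}(v)}=z^0_{\mathrm{pa}(v)}].$$

Here $c_{j,v}=t_j$ at the root and $c_{j,v}=\delta>0$ elsewhere. For small $\delta$ and $t$, the mechanisms remain stochastic and strictly positive.

Expand (1) and average over the signs. A term survives only if, for each $j$, the loci contributing their $j$-term form either the empty set or the whole tree. Thus the comb at $t=0$ is $C$, and its derivative in $t_j$ there is

$$\delta^{|A|-1}\,C_{V\setminus A}\prod_{v\in A}\zeta_{j,v}.$$

The marginal of this derivative on $A'$ vanishes unless $A'\supseteq A$. Within $\theta_A$, it changes exactly the coordinate $j$. The Jacobian of $t\mapsto\theta$ is therefore triangular with nonzero diagonal, and the inverse function theorem gives openness. $\square$

Together with the entries of the probes, the $\theta_A$ are coordinates on an affine *parameter space*. "Almost every setup" refers to Lebesgue measure on this space. A polynomial that is nonzero at one point of the space is nonzero at almost every setup, and that point need not be strictly positive.

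## 3. Self-Calibration, Tomography, and Examples

**Example 1.** Example 15 of [4] reports a bit correctly and then flips it with probability $0.1$. Its branches are $Te_xe_x^{\mathsf T}$, where $T$ is the flip channel. Two looks have branches $T(y,x)\,Te_ye_x^{\mathsf T}$, which span all $2\times2$ matrices. If this probe is known, two looks therefore determine the response of a comb to any instrument at that locus.

This behaviour is typical. Following [4], a probe is *marginally informationally complete* if the effects $\mathbf 1\phi_o$ span all effects and, for every strictly positive state $\rho$, the states $\phi_o\rho$ span all states.

**Proposition 2.** *Let $\phi$ be marginally informationally complete, and suppose that $T=\sum_o\phi_o$ fixes a strictly positive state. Then the matrices $\phi_w$, over all nonempty words, span exactly the matrices that are block diagonal for the communicating classes of $T$. If some power of $T$ is entrywise positive, then the words of each sufficiently large length span all matrices.*

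**Proof.** A strictly positive fixed state makes all the classes $B_i$ closed, so every $\phi_o$ is block diagonal. The span of the words contains the Cesàro limit of the powers of $T$. This limit is $\Pi=\sum_i\pi_i\mathbf 1_{B_i}$, where $\pi_i$ is the stationary state on $B_i$.

Let $x,z\in B_i$. Choose linear combinations $M,M'$ of the branches with $\mathbf 1M=e_x^{\mathsf T}$ and $M'\sum_j\pi_j=e_z$. Block diagonality gives $\Pi M=\pi_ie_x^{\mathsf T}$ and $M'\pi_i=e_z$. Hence $M'\Pi M=e_ze_x^{\mathsf T}$, which proves the first claim.

Under the last hypothesis there is one class and $T^n\to\Pi$. The matrices $\phi_{o'}\Pi\phi_o$ span everything, so the matrices $\phi_{o'}T^n\phi_o$ do too for large $n$. $\square$

For known probes of this kind, varying the number of looks recovers the passive observational distribution by linearity, so all of standard identification theory applies. Perfect passive observation, whose classes are singletons, gives the smallest possible span. We now turn to unknown probes.

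**Definition 3.** Let $\rho_v$ be the distribution of the value arriving at $v$ while the data are collected. A setup is *regular* if, at every locus:

1. the effects $\mathbf 1\phi_{v,w}$ with $|w|=\ell_v$ span all effects;
2. the states $\phi_{v,w}\rho_v$ with $|w|=\ell_v$ span all states;
3. the matrices $\phi_{v,w}$ with $|w|=2\ell_v+1$ span all matrices.

If the words of one length span all matrices, so do the words of each greater length, because the images of the branches then span all states.

**Definition 4.** A *gauge* is a matrix $\gamma=\bigotimes_v\gamma_v$, where each $\gamma_v$ is real and invertible and $\mathbf 1\gamma_v=\mathbf 1$.

**Theorem 1.** *The rivals of a regular setup $(C,\phi)$ are exactly the setups of the form*

$$\tilde C=\gamma C\gamma^{-1},\qquad\tilde\phi_{v,o}=\gamma_v\phi_{v,o}\gamma_v^{-1},\tag{3}$$

*where $\gamma$ is a gauge. In particular, no setup with fewer values at some locus has the same data.*

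**Proof.** Fix a locus and omit its subscript. The probability that its outcomes begin with $w$ is $\mathbf 1\phi_w\rho$. Let $U$ have rows $\mathbf 1\phi_w$ and let $W$ have columns $\phi_w\rho$, for $|w|=\ell$. The data determine $UW$ and each $U\phi_oW$.

By regularity, $UW$ has rank $d$. Any setup with the same data therefore has at least $d$ values at this locus. For a rival, $UW=\tilde U\tilde W$ are two rank factorizations, so $\tilde U=U\gamma_v^{-1}$ and $\tilde W=\gamma_vW$ for an invertible $\gamma_v$. The rows of both $U$ and $\tilde U$ sum to $\mathbf 1$, so $\mathbf 1\gamma_v=\mathbf 1$. Cancelling $U$ and $W$ in $U\phi_oW=\tilde U\tilde\phi_o\tilde W$ gives the second equation of (3).

By (2), $C$ and $\gamma^{-1}\tilde C\gamma$ now have the same trace against every $\bigotimes_v\phi_{v,w_v}$. These products span all matrices, which gives the first equation. Conversely, (3) leaves (2) unchanged. $\square$

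Proposition 2 gives regularity for large $\ell_v$ whenever each probe is marginally informationally complete and each $T_v$ has a positive power. Generically, very few looks are needed.

**Proposition 3.** *If $\ell_v\geq\lceil\log_{m_v}d_v\rceil$ for all $v$, then almost every setup on $G$ is regular.*

**Proof.** Each condition in Definition 3 says that some minor, polynomial in the parameters, is nonzero. It suffices to meet each condition separately at one parameter point. Number the outcomes $0,\dots,m-1$.

For condition 1, let the probe report $x\bmod m$ and leave $\lfloor x/m\rfloor$. Then $\ell$ looks reveal $x$.

For condition 2, let the arriving value be $0$. Let the probe report a uniform outcome $o$ and leave $(mx+o)\bmod d$. The words of length $\ell$ give a multiple of every basis state.

For condition 3, we use the theorem of Klep and Špenko [10], stated also as Theorem 1 of [11]. For a generic $m$-tuple of complex $d\times d$ matrices, the products of length $2\lceil\log_md\rceil$ span all matrices. This is a polynomial nonvanishing condition, so some tuple $(M_o)$ with positive real entries satisfies it. Let $\mu$ and $y$ be the Perron eigenvalue and positive left eigenvector of $\sum_oM_o$. Then $\phi_o=\mu^{-1}\operatorname{diag}(y)M_o\operatorname{diag}(y)^{-1}$ is a probe with the same spanning property. $\square$

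Qualitative knowledge of the probes can remove the gauge. Call a probe *factored* if $\phi_o=T\operatorname{diag}(E(o,\cdot))$ for a stochastic readout matrix $E$. This says that the report and the outgoing value are independent given the incoming value.

**Corollary 1.** *Suppose that every probe in a setup is factored, with $E_v$ of rank $d_v$ and with $T_v$ invertible and entrywise positive. With three looks per locus, every rival with factored probes differs from the setup only by relabelling values. This holds for every graph and all cardinalities.*

**Proof.** Conditions 1 and 2 hold with $\ell=1$, since $E$ has rank $d$, $T$ is invertible and $\rho$ is strictly positive. The branches span the matrices $Te_xe_x^{\mathsf T}$, so condition 3 follows as in Example 1.

By Theorem 1, a rival has $\tilde T=\gamma_vT\gamma_v^{-1}$, and hence $\operatorname{diag}(\tilde E(o,\cdot))=\gamma_v\operatorname{diag}(E(o,\cdot))\gamma_v^{-1}$. Conjugation by $\gamma_v$ therefore preserves the diagonal matrices, so $\gamma_v$ has one nonzero entry in each row and column. Since $\mathbf 1\gamma_v=\mathbf 1$, it is a permutation matrix. $\square$

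At a single locus, this is the familiar identification of a hidden Markov chain from three observations [15]. On a graph, it recovers every interventional distribution, however weak the disturbance.

**Example 2.** The numbers of looks cannot be reduced much.

Consider the bow graph $a\to b$, $a\leftrightarrow b$, with $n<2\log_{m_a}d_a$ looks at $a$. Some nonzero matrix $N$ has $\operatorname{tr}(N\phi_{a,w})=0$ for all $|w|=n$. Adding a small multiple of $N(x_a,z_a)([x_b=1]-[x_b=0])$ to the comb preserves the data, and gives a strictly positive model by Proposition 1. So even known probes need at least $2\log_{m_a}d_a$ looks to determine this comb.

In Corollary 1, two looks fail already at one locus. Their distribution is $EJE^{\mathsf T}$, where $J=T\operatorname{diag}(\rho)$. If $E$ is entrywise positive, replace $(E,J)$ by $(E\gamma^{-1},\gamma J\gamma^{\mathsf T})$ for a gauge near the identity. This gives another factored probe with the same data, and changes $\rho$ to $\gamma\rho$.

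## 4. Gauges and Copy Maps

For general probes, we must determine which gauges are compatible with the graph. Every gauge preserves discarding, but most do not preserve copying.

Let $F_S$ be the space of real functions of $z_S$, viewed as effects. A gauge defines $h_v(f)=f\gamma_v^{-1}$ on $F_v$, with $h_v(1)=1$. Put $h=\bigotimes_vh_v$, and define

$$f*g=h^{-1}\big(h(f)\,h(g)\big).\tag{4}$$

The pointwise product $fg$ is $f\otimes g$ composed with the copy map. The product $*$ is obtained in the same way from the copy map conjugated by $\gamma$. It has three properties that we use repeatedly.

- It is commutative and associative with unit $1$, and it is the tensor product of the products $*_v$ on the spaces $F_v$.
- The product $*_v$ is pointwise if and only if $\gamma_v$ is a permutation matrix. Indeed, the automorphisms of the algebra $F_v$ are the permutations of values.
- If $f\in F_{S_1}$ and $g\in F_{S_2}$, then $f*g$ is computed by fixing all variables outside $S=S_1\cap S_2$ and multiplying the resulting *slices* in $(F_S,*)$. This is immediate for product functions, and follows in general by bilinearity.

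**Proposition 4.** *Let $\tilde C=\gamma C\gamma^{-1}$ for a gauge $\gamma$.*

1. *$\tilde C_A$ depends on $z_v$ if and only if $C_A$ does.*
2. *For disjoint $A,B$, the matrix $\tilde C$ satisfies the factorization in (M2) if and only if $C_{A\cup B}(x_{A\cup B},\cdot)=C_A(x_A,\cdot)*C_B(x_B,\cdot)$ for all $x$.*

*Consequently, if $C\in\mathcal N_G$, then $\tilde C\in\mathcal N_G$ if and only if*

$$f*g=fg\quad\text{for all separated }A,B\text{ and all rows }f\text{ of }C_A,\ g\text{ of }C_B.\tag{5}$$

**Proof.** Since gauges preserve discarding, $\tilde C_A=(\bigotimes_{v\in A}\gamma_v)\,C_A\,\gamma^{-1}$. The factor on the left is invertible and affects neither dependence on $z_v$ nor factorization between $A$ and $B$. The factor on the right applies $h$ to each row. Both $h$ and $h^{-1}$ preserve the functions that are independent of $z_v$, which gives the first claim. Applying $h^{-1}$ to the factorization gives the second. $\square$

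For a binary locus, let $s_v=(-1)^{z_v}$, and let $\partial_vf$ be the coefficient of $s_v$ in $f$. The product $*_v$ is determined by $\Delta_v=s_v*s_v-1\in F_v$:

$$f*_vg=fg+\Delta_v\,\partial_vf\,\partial_vg.\tag{6}$$

If $h_v(s_v)=\alpha s_v+\kappa$, then $\Delta_v=\alpha^2-\kappa^2-1+2\kappa s_v$. Thus $\gamma_v\mapsto\Delta_v$ is a local diffeomorphism at the identity. The gauges at two binary loci can cancel.

**Lemma 1.** *Let $u,v$ be binary and $f,g\in F_{\{u,v\}}$. Put*

$$\beta_u=\partial_vf\,\partial_vg\in F_u,\qquad\beta_v=\partial_uf\,\partial_ug\in F_v,\qquad c=(\partial_u\partial_vf)(\partial_u\partial_vg).$$

1. *For small $t$, the choice $\Delta_v=t\beta_v$, $\Delta_u=-t\beta_u/(1+ct)$ gives $f*g=fg$.*
2. *If $c,\beta_u,\beta_v\neq0$ and $f*g=fg$, then $\Delta_u\in\mathbb R\beta_u$ and $\Delta_v\in\mathbb R\beta_v$. Moreover, $\Delta_u=0$ if and only if $\Delta_v=0$.*

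**Proof.** Tensoring (6) gives $f*g-fg=\Delta_u\beta_v+\beta_u\Delta_v+c\Delta_u\Delta_v$. The first claim follows by substitution. We also obtain

$$c\,(f*g-fg)+\beta_u\beta_v=(\beta_u+c\Delta_u)(\beta_v+c\Delta_v).\tag{7}$$

The second claim follows because the factors of a nonzero product function are unique up to reciprocal scalars. $\square$

## 5. Forks and Identification

Throughout this section, **all loci have the same number $d\geq2$ of values**, and $\ell_v\geq\lceil\log_{m_v}d\rceil$. We allow a set $K\subseteq V$ of *calibrated* loci, whose probes are known. It may be empty. A rival is *admissible* if it is a setup on $G$ with the true probes at $K$.

**Definition 5.** A *fork* at $v$ is a pair of distinct children of $v$ that are not siblings. When $d=2$, two distinct uncalibrated loci $u,v$ form a *butterfly* if there are loci $a,b$ such that:

1. $\mathrm{pa}(a)=\mathrm{pa}(b)=\{u,v\}$;
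2. $a$ and $b$ have the same siblings;
3. $\{a,b\}$ is the unique fork at $u$ and the unique fork at $v$.

There are no butterflies when $d\geq3$. A locus is *anchored* if it is calibrated, or if it has a fork and belongs to no butterfly.

**Definition 6.** For disjoint $X,Y,R\subseteq V$, the *query*

$$q=P(x_Y,o_R\mid\mathrm{do}(z_X))$$

is the table obtained by inserting into the comb the interventions $e_{z_v}\mathbf 1$ at $X$, the perfect passive observations $e_{x_v}e_{x_v}^{\mathsf T}$ at $Y$, one look at each locus of $R$, and identities elsewhere. It is *identified* if every admissible rival gives the same table up to relabelling the values at each locus.

With $R=\emptyset$, this is the ordinary causal effect of $X$ on $Y$ in the undisturbed system. With $Y=\emptyset$, it is the effect of $X$ on the readings at $R$. Let $X^*$ consist of the loci of $X$ that have a directed path to $Y\cup R$ containing no other locus of $X$.

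**Theorem 2.** *Under the assumptions of this section, the following hold for every $G$ and $K$ and almost every setup on $G$.*

1. *A query is identified if and only if every locus of $X^*\cup Y$ is anchored.*
2. *The whole comb is identified up to relabelling if and only if every locus is anchored.*

To see why forks matter, suppose that $\{a,b\}$ is a fork at $v$ and that $v$ is the only parent of $a$ and $b$. Generically, the rows of $C_a$ span $F_v$, and so do those of $C_b$. Condition (5) then says that $*_v$ is pointwise, so $\gamma_v$ is a permutation. If $a$ and $b$ have the same $k$ parents, their rows span only $d$ of the $d^k$ dimensions. The next lemma shows that this is still enough, except in the case covered by Lemma 1.

**Lemma 2.** *Let $|S|=k\geq1$, with $(d,k)\neq(2,2)$. For almost every $f_1,\dots,f_{d-1},g_1,\dots,g_{d-1}\in F_S$, the only product (4) on $F_S$ with $f_i*g_j=f_ig_j$ for all $i,j$ is the pointwise product.*

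**Proof.** For $k=1$, each family together with $1$ is almost surely a basis. Assume $k\geq2$. We first show that only finitely many products are possible, and then eliminate the unwanted ones. The exceptional sets are semialgebraic and hence measurable, so Fubini's theorem applies to them.

*Step 1: a finiteness principle.* Work over $\mathbb C$. The tuples $(h_v)$ of invertible maps fixing $1$ form an irreducible variety. Write $*_h$ for (4), put $\mathbf g=(g_1,\dots,g_{d-1})$, and consider the morphism

$$\Phi(h,f,\mathbf g)=\big(f,\ \mathbf g,\ (f*_hg_j)_j\big).$$

Suppose that its derivative with respect to $h$ is injective at one point. Then its image has the same dimension as its domain. By the theorem on the dimension of fibres, the fibres through a dense Zariski-open set of points are finite. Fix an $h_0$ that occurs in this set. The identity

$$(h_0f)*_{hh_0^{-1}}(h_0g)=h_0(f*_hg)\tag{8}$$

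matches the fibre through $(h_0,f,\mathbf g)$ with the fibre through $(\mathrm{id},h_0f,h_0\mathbf g)$. Hence, outside a proper algebraic set of $(f,\mathbf g)$, only finitely many $h$ satisfy $f*_hg_j=fg_j$ for all $j$. In particular, this holds for almost every real $(f,\mathbf g)$.

*Step 2: the derivative.* Take $f=\chi=\prod_v\chi_v$, where each $\chi_v\in F_v$ is injective and nowhere zero. Let $h_v=\mathrm{id}+tL_v$, with $L_v1=0$. The derivative of $\chi*g$ at $t=0$ is $\chi\sum_vD_vg$, where

$$D_v\psi=\chi_v^{-1}\big((L_v\chi_v)\psi+\chi_vL_v\psi-L_v(\chi_v\psi)\big).$$

We have $D_v1=0$. The off-diagonal entries of $D_v$ are $L_v(z,y)\big(1-\chi_v(y)/\chi_v(z)\big)$. Since $L_v1=0$, it follows that $D_v=0$ only if $L_v=0$.

*Step 3: the case $d\geq3$.* Put $\varepsilon_{v,j}=[z_v=j]$ for $1\leq j<d$. Grade $F_S$ by the number of such factors in a monomial. Write

$$D_v\varepsilon_{v,j}=c_{v,j}+N_v\varepsilon_{v,j},$$

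where $c_{v,j}$ is a scalar and $N_v$ acts on the span of the $\varepsilon_{v,j}$. We exhibit $\mathbf g$ for which the equations $\sum_vD_vg_j=0$ force every $D_v$ to vanish.

If $k\geq3$, take $g_j=\prod_v\varepsilon_{v,j}+\sum_v\varepsilon_{v,j}$. The terms of degree $k-1$ give $c_{v,j}=0$. The terms of degree $1$ give $N_v\varepsilon_{v,j}=0$.

If $S=\{u,v\}$, take

$$g_1=\sum_j\varepsilon_{u,j}\varepsilon_{v,j},\qquad g_2=\sum_jj\,\varepsilon_{u,j}\varepsilon_{v,j}+\sum_j\varepsilon_{u,j}.$$

The equation for $g_1$ gives $c_{u,j}=c_{v,j}=0$ and $N_v^{\mathsf T}=-N_u$. The degree-two part of the equation for $g_2$ then says that $N_u$ commutes with $\operatorname{diag}(1,\dots,d-1)$, so $N_u$ is diagonal. Its degree-one part gives $N_u\sum_j\varepsilon_{u,j}=0$. Thus $N_u=N_v=0$.

By Steps 1 and 2, for almost every $(f_1,\mathbf g)$ only finitely many products satisfy the equations involving $f_1$. We may also assume that $g_1$ is injective, so that its pointwise powers span $F_S$. If $f*g_1=fg_1$ held for every $f$, associativity would give $f*g_1^n=fg_1^n$ for all $n$, and $*$ would be pointwise. So for each non-pointwise candidate, the equation $f_2*g_1=f_2g_1$ confines $f_2$ to a proper subspace. Almost every $f_2$ avoids these finitely many subspaces.

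*Step 4: the case $d=2$, $k\geq3$.* Now there is only one pair $(f,g)$, so we use a spare coefficient of $f$ in place of $f_2$. Fix $v\in S$. Enlarge the domain of $\Phi$ by a variable $\psi\in F_v$, and replace its last component by $f*_hg+\psi\,\partial_vg$.

Write $s_A=\prod_{u\in A}s_u$, and take $f=\chi=s_S$ and $g=s_S+\sum_{u\neq v}s_u$. Each $D_u$ has the form $\psi_u\partial_u$ with $\psi_u\in F_u$. The derivative with respect to $(h,\psi)$ at $(\mathrm{id},0)$, multiplied by $\chi$, is

$$\psi_v\,s_{S\setminus v}+\sum_{u\neq v}\psi_u\,(s_{S\setminus u}+1)+\dot\psi\,s_v.$$

Suppose that this vanishes. Since $k\geq3$, for $u\neq v$ the coefficients of $s_u$ and $s_{S\setminus u}$ are exactly the two coefficients of $\psi_u$. Hence $\psi_u=0$. The two remaining terms then give $\psi_v=\dot\psi=0$, so the derivative is injective.

Step 1 applies to the enlarged map, because $h_0$ carries the subspace $F_v\,\partial_vg$ onto $F_v\,\partial_v(h_0g)$. Thus, for almost every $(f,g)$, we have $\partial_vg\neq0$ and only finitely many products satisfy

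$$f*g-fg\in F_v\,\partial_vg.\tag{9}$$

Replacing $f$ by $f+\tau s_v$ adds $\tau\Delta_v\partial_vg$ to $f*g-fg$. Every solution for the pair $(f+\tau s_v,g)$ is therefore among the finitely many products in (9). Each of these with $\Delta_v\neq0$ is a solution for at most one $\tau$. By Fubini's theorem, almost every pair forces $\Delta_v=0$. Apply this to each $v\in S$. $\square$

**Proof of Theorem 2.** By Proposition 3, we may assume that the setup is regular. We may also assume that all entries of its probes are positive. Every admissible rival then has the form (3) and satisfies (5). Conversely, by Propositions 1 and 4, every gauge that is close enough to the identity, is trivial on $K$, and satisfies (5) produces an admissible rival.

*Anchored loci have permutation gauges.* If $v\in K$, then $\gamma_v$ commutes with all the $\phi_{v,w}$, which span all matrices. It is therefore a scalar, and $\mathbf 1\gamma_v=\mathbf 1$ makes it the identity.

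Let $v\notin K$ be anchored, with a fork $\{a,b\}$, and put $S=\mathrm{pa}(a)\cap\mathrm{pa}(b)$. Fixing the variables outside $S$ in $\theta_a$ and $\theta_b$ gives two families of $d-1$ functions in $F_S$. Their entries are distinct free coordinates, and they satisfy (5). Unless $d=|S|=2$, Lemma 2 shows that $\gamma_v$ is a permutation.

Suppose that $d=2$ and $S=\{u,v\}$. By Lemma 1, a pair of slices $(f,g)$ generically confines $\Delta_v$ to the line spanned by $\partial_uf\,\partial_ug$. Suppose that (5) supplies a second pair $(f',g')$ on a set $\{u',v\}$, where the entries of $f'$ are coordinates not occurring in $f$, $g$ or $g'$. Then $\partial_{u'}f'$ varies freely in $F_v$, and $\partial_{u'}g'$ is generically nowhere zero. The two lines are therefore generically distinct, so $\Delta_v=0$. This settles three cases.

- If $a$ or $b$ has a third parent, use a second slice of its table.
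- If neither does, but $a$ has a sibling $a'$ that is not a sibling of $b$, use a slice of $\theta_{\{a,a'\}}$ together with $\theta_b$. The case with $a$ and $b$ exchanged is the same.
- If $v$ has a second fork, then either Lemma 2 applies to that fork, or its member outside $\{a,b\}$ supplies $f'$.

In the remaining case, conditions 1 and 2 of Definition 5 hold and $\{a,b\}$ is the unique fork at $v$. Since $v$ belongs to no butterfly, $u$ is calibrated or has a second fork. The preceding arguments give $\Delta_u=0$, and Lemma 1 gives $\Delta_v=0$.

*Sufficiency.* A rival's query is obtained by inserting $\gamma_v^{-1}M_v\gamma_v$ into the true comb, where $M_v$ is the map that the rival inserts at $v$. This has three consequences.

- Gauges outside $X\cup Y$ have no effect on the table.
- A gauge at $v\in X$ applies $h_v$ to the table in the variable $z_v$.
- A permutation gauge at $v\in Y$ relabels $x_v$.

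For $v\in X\setminus X^*$, the table does not depend on $z_v$, so $h_v$ fixes it. Hence the query is identified if $X^*\cup Y$ is anchored.

*Necessity.* Let $v\in X^*\cup Y$ be unanchored. It suffices to find a smooth curve of admissible rivals through the true setup along which $q$ has nonzero derivative. The query then takes infinitely many values, whereas there are only finitely many relabellings. We use two observations.

First, let $v\in Y$, and let $\sigma$ be the marginal distribution of $x_v$ in $q$ for some fixed $z_X$. A gauge acting only at $v$ changes $\sigma$ to $\gamma_v\sigma$.

Second, let $v\in X^*$. Then $q$ depends on $z_v$ for almost every setup. To see this, choose a path witnessing $v\in X^*$. Let each later locus on the path copy its predecessor, and let all other loci be constant. Let each probe pass its value on unchanged and report whether it is $0$. At this *path model*, $q$ depends on $z_v$, and such dependence is a polynomial nonvanishing condition.

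Suppose that $v$ has no fork. For separated $A,B$, it cannot belong to both $\mathrm{pa}(A)$ and $\mathrm{pa}(B)$. So every gauge acting only at $v$ satisfies (5). By the two observations, some curve of such gauges through the identity changes $q$ to first order.

Otherwise $v$ belongs to a butterfly $\{u,v\}$ with fork $\{a,b\}$. Put $f=\theta_a$ and $g=\theta_b$, and take the curve of gauges at $u,v$ given by Lemma 1. We check (5). It is automatic unless $u$ or $v$ lies in $\mathrm{pa}(A)\cap\mathrm{pa}(B)$. In that case, uniqueness of the fork lets us assume $a\in A$ and $b\in B$. Every sibling of $a$ or $b$ is a sibling of both, so it lies outside $A\cup B$. Every further child of $u$ or $v$ is such a sibling, again by uniqueness of the fork. Thus

$$C_A=C_a\,C_{A\setminus a},\qquad C_B=C_b\,C_{B\setminus b},$$

and the second factors do not depend on $z_u$ or $z_v$. Condition (5) reduces to $f*g=fg$, which holds along the curve.

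The initial velocities $\dot\gamma_u$ and $\dot\gamma_v$ are fixed injective linear functions of $\beta_u$ and $\beta_v$, respectively. So the initial velocity $\dot q$ is a polynomial on the parameter space, and we need only one point where it is nonzero. Restrict to the affine subspace $\partial_vg=0$. There $\beta_u=0$, so only $\dot\gamma_v$ contributes.

If $v\in Y$, let $a$ and $b$ both copy $u$. Then $\beta_v\neq0$, so $\dot\gamma_v\neq0$. Making $x_v$ constant at a suitable value gives $\dot\gamma_v\sigma\neq0$.

If $v\in X^*$, name $a$ and $b$ so that the chosen path does not begin with $v\to b$. The path model then lies in our subspace, as does the model in which $a$ and $b$ copy $u$. Each of the conditions "$q$ depends on $z_v$" and "$\beta_v\neq0$" holds somewhere in the subspace, so both hold at some point of it. There $\dot h_v$ is a nonzero operator on the two-dimensional space $F_v$, and its kernel consists of the constants. Hence $\dot q=\dot h_v(q)\neq0$.

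This proves the first claim. If every locus is anchored, every $\gamma_v$ is a permutation and the comb is identified. If $v$ is unanchored, the query $P(x_v)$, which depends only on the comb, is not identified. This proves the second claim. $\square$

**Example 3.** In the bow graph $v\to a$, $v\leftrightarrow a$, the effect of $v$ on the reading at $a$ is generically identified exactly when $v$ is calibrated. Now add a second child $b$ of $v$, which may be a sibling of $v$ but not of $a$. The effect becomes generically identified with no calibration at all. Perfect passive observation cannot identify the effect of $v$ on $a$ in either graph [3].

In the front-door graph, the treatment has only one child. Its effect is identified by perfect passive observation, but generically not if its probe is uncalibrated and unrestricted. So neither Theorem 2's criterion nor the usual one implies the other.

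So far the graph has been given. It can also be recovered, without a time ordering of the loci.

**Theorem 3.** *Under the assumptions of this section, for almost every setup on $G$, the graph of every rival contains every directed edge of $G$. It also contains every sibling pair $a\leftrightarrow b$ of $G$, except possibly when $d=2$ and $\mathrm{pa}(a)=\mathrm{pa}(b)$ consists of one locus. Thus, for $d\geq3$, the mixed graph of $G$ is the unique smallest mixed graph of a rival.*

**Proof.** Generically, $C_v$ depends on $z_u$ for each parent $u$ of $v$. By Theorem 1 and Proposition 4, so does $\tilde C_v$. Condition (M1) for the rival then forces the edge $u\to v$.

Let $a\leftrightarrow b$ in $G$, and put $k=|\mathrm{pa}(a)\cap\mathrm{pa}(b)|$ and $n=|\mathrm{pa}(a)\cup\mathrm{pa}(b)|$. If $a,b$ are not siblings in a rival, Proposition 4 gives $\theta_{\{a,b\}}=\theta_a*\theta_b$, row by row. Fix $\theta_a$ and $\theta_b$. The left side consists of $(d-1)^2d^n$ free coordinates. The right side depends smoothly on $kd(d-1)$ gauge parameters. The first number is larger unless $d=2$ and $n=k\in\{1,2\}$, so outside these cases the equation confines $\theta_{\{a,b\}}$ to a null set.

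If $d=n=k=2$, then generically $c\neq0$ in (7). That equation says that $c(\theta_{\{a,b\}}-\theta_a\theta_b)+\beta_u\beta_v$ has rank at most one as a $2\times2$ table. This also defines a null set. $\square$

## 6. Discussion

When observation is generic and can be repeated, latent confounding no longer obstructs identification. The data determine the whole comb up to a gauge, and what remains to be identified is the set of values of each variable. For a common number of values, Theorem 2 shows that forks do this, with butterflies as the only exception. A fork asserts that a variable, together with the other parents, screens off two of its children under intervention. Generically, only one choice of values makes that assertion true.

The results have three limits. They rely on the repetition assumptions in (2), which are not needed for the single-look theorem of [4]. They concern exact probabilities and give no sample bounds; the inversions involved become ill-conditioned as the disturbance tends to zero. Finally, Theorems 2 and 3 assume equal cardinalities. For unequal cardinalities, Theorem 1 and Proposition 4 still reduce the question to the equations (5) together with positivity, but we have not classified their solutions.

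## References

1. Pearl, J. *Causality*, 2nd ed.; Cambridge University Press: Cambridge, UK, 2009.
2. Tian, J.; Pearl, J. A general identification condition for causal effects. In *Proceedings of AAAI*, 2002; pp. 567–573.
3. Shpitser, I.; Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI*, 2006; pp. 1219–1226.
4. Friend, I.; Kissinger, A.; Spekkens, R.W.; Wolfe, E. Compositional causal identification from imperfect or disturbing observations. *Entropy* **2025**, *27*, 732.
5. Barrett, J.; Friend, I.; Kissinger, A. Quantum and classical Markovian graphical causal models and their identification. In *Proceedings of CSL 2025*; LIPIcs Volume 326, pp. 48:1–48:23.
6. Friend, I.; Kissinger, A. Identification of causal influences in quantum processes. *Phys. Rev. A* **2024**, *109*, 042214.
7. Ansanelli, M.M.; Wolfe, E.; Spekkens, R.W. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. *arXiv* **2024**, arXiv:2407.01686.
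8. Ito, H.; Amari, S.; Kobayashi, K. Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Trans. Inf. Theory* **1992**, *38*, 324–333.
9. Huang, Q.; Ge, R.; Kakade, S.; Dahleh, M. Minimal realization problems for hidden Markov models. *IEEE Trans. Signal Process.* **2016**, *64*, 1896–1904.
10. Klep, I.; Špenko, Š. Sweeping words and the length of a generic vector subspace of $M_n(F)$. *J. Comb. Theory Ser. A* **2016**, *143*, 56–65.
11. Jia, Y.; Capel, Á. A generic quantum Wielandt's inequality. *arXiv* **2023**, arXiv:2301.08241.
12. Nielsen, E.; Gamble, J.K.; Rudinger, K.; Scholten, T.; Young, K.; Blume-Kohout, R. Gate set tomography. *Quantum* **2021**, *5*, 557.
13. Li, Z.-T.; Zheng, C.-C.; Meng, F.-X.; Zeng, H.; Luan, T.; Zhang, Z.-C.; Yu, X.-T. Non-Markovian quantum gate set tomography. *arXiv* **2023**, arXiv:2307.14696.
14. Kruskal, J.B. Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **1977**, *18*, 95–138.
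15. Allman, E.S.; Matias, C.; Rhodes, J.A. Identifiability of parameters in latent structure models with many observed variables. *Ann. Stat.* **2009**, *37*, 3099–3132.
16. Kuroki, M.; Pearl, J. Measurement bias and effect restoration in causal inference. *Biometrika* **2014**, *101*, 423–437.
17. Drton, M.; Richardson, T.S. Binary models for marginal independence. *J. R. Stat. Soc. Ser. B* **2008**, *70*, 287–309.
18. Evans, R.J. Margins of discrete Bayesian networks. *Ann. Stat.* **2018**, *46*, 2623–2656.
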